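\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Number of Channel Thresholds in Delay Optimal Scheduling of Bernoulli Traffic over Birth--Death Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study delay minimization for a link that observes its fading state, sends at most one packet per slot, and has an average power budget above the minimum needed for stability. For Bernoulli arrivals and i.i.d. fading, one threshold on the channel state is known to suffice at each queue length. We determine what replaces this result on birth--death Markov channels. Let $r_m$ be the expected power saved by waiting one slot in channel state $m$. For Bernoulli arrivals, the number of channel thresholds needed, in the worst case over fading speed, load and budget, equals the largest number of times that the sequence $r$ crosses a positive level. A companion upper bound allows random resets of the channel and contains the i.i.d. theorem. For i.i.d. batch arrivals of finite variance on stochastically monotone birth--death channels, one crossing still gives one threshold, but two crossings can force a threshold between every pair of adjacent states. In level-crossing models with equal dB steps and Bernoulli arrivals, one threshold suffices for Rayleigh and Nakagami fading, and for Rician fading up to a critical Rice factor of about $3.13$. Above it, three suffice and can be necessary.
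\end{abstract}

\section{Introduction}

A wireless transmitter can save power by keeping packets in its buffer until the channel improves, at the expense of queueing delay. The resulting cross-layer problem goes back to Collins and Cruz \cite{CC} and Berry and Gallager \cite{BG}. Its solution is a table indexed by the queue length and the channel state. A basic question is how few thresholds are needed to describe that table.

Liu, Chen and Letaief \cite{LCL} answered this question for fixed modulation, Bernoulli arrivals and independent and identically distributed (i.i.d.) fading with $M$ states. Their main theorem gives a double threshold structure. Each channel state $m$ has a queue threshold $i_m^*$, at most one decision is randomized, and $0=i_1^*\le\cdots\le i_M^*$. The ordering means that each queue length has a single threshold on the channel state. Wang \emph{et al.} \cite{WLCE} extended this structure to batch arrivals, again over i.i.d. fading.

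Less is known in the presence of memory. Queue thresholds were obtained for Markov arrivals in \cite{ZCLS}. Zhan, Tang and Wang \cite{ZTW}, whose model is the closest to ours, obtained them for Bernoulli arrivals over a Markov channel, but proved nothing about their dependence on the channel state. For adaptive modulation with an overflow cost, Ding, Sadeghi and Kennedy \cite{DSK} proved monotonicity in the state of a stochastically monotone channel when the overflow weight is small. They also showed numerically that it can fail. Thresholds on the belief about a partially observed channel were studied in \cite{DSSS}. In related storage models, target stock levels are monotone in a stochastically monotone, mean-reverting price \cite{Sec,YX}, and are unimodal for certain diffusion prices \cite{BM}. None of these works determines how many channel thresholds are needed.

In this paper, we determine that number for every birth--death channel, the usual finite-state model of slow fading \cite{WM}. Let $r_m$ be the power required in state $m$ minus the expected power required one slot later. Let $N(r)$ be the largest number of times that $r_1,\ldots,r_M$ crosses a positive level. For Bernoulli arrivals and any budget above the stability minimum, we prove that some optimal policy has at most $N(r)$ channel thresholds at each queue length and at most one randomized decision. All $N(r)$ thresholds are needed at some budget when the load is high and the fading is slow. A version of the upper bound for channels with random resets contains the structure theorem of \cite{LCL}. On stochastically monotone birth--death channels, we further show that the bound extends to i.i.d. batch arrivals when $N(r)\le1$, and can fail completely when $N(r)=2$.

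The proofs use the Lagrangian method of Beutler and Ross \cite{BR} and a maximum principle. Locating a waiting region from the sign of the expected one-step gain is classical in optimal stopping, see \cite{Vil}. So is the counting of sign changes in tridiagonal systems \cite{GK}. Our main observation is that, with Bernoulli arrivals, such an argument applies at each queue length separately, and to the transmitting region as well as the waiting region.

Section \ref{sec:model} describes the link and its threshold policies, and Section \ref{sec:problem} sets up the optimization problem. The structure theorems are proved in Section \ref{sec:analysis}. Section \ref{sec:examples} applies them to specific channels, and Section \ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

\subsection{System Description}

Time is slotted and the buffer is unlimited. The numbers of arrivals $a[t]\in\{0,1,\ldots\}$ are i.i.d. copies of a variable $a$ with mean $\alpha\in(0,1)$ and finite variance. The arrivals are \emph{Bernoulli} if $a\le1$. In slot $t$, the source has $x[t]$ packets and sends $v[t]\in\{0,1\}$ of them, so that
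\[
x[t]=q[t-1]+a[t],\qquad q[t]=x[t]-v[t]\ge0,\qquad q[0]=0 .
\]
The channel $h[t]$ is a stationary irreducible Markov chain on $\mathcal M=\{1,\ldots,M\}$, independent of the arrivals. Its transition matrix is $T$ and its stationary law is the row vector $\eta$. A transmission in state $m$ uses power $P_m$, where $0<P_1\le\cdots\le P_M$. With $P$ written as a column vector, the \emph{saving vector} is
\[
r=P-TP .
\]
Note that $r_1\le0$. For $0<\varepsilon\le1$, the channel \emph{at speed $\varepsilon$} has matrix $T_\varepsilon=(1-\varepsilon)I+\varepsilon T$. It has the same stationary law, and its saving vector is $\varepsilon r$.

The channel is \emph{birth--death} if $T$ is tridiagonal. In that case, let $L_m=\eta_mT_{m,m+1}=\eta_{m+1}T_{m+1,m}$ be the level crossing rates, and write $\nabla z_m=z_{m+1}-z_m$. Then
\begin{equation}\label{eq:flux}
\eta_mr_m=\Psi_{m-1}-\Psi_m,\qquad \Psi_m=L_m\nabla P_m,\qquad \Psi_0=\Psi_M=0 .
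\end{equation}

Operations and inequalities on vectors are componentwise. We write $\vee$ and $\wedge$ for maximum and minimum, $z^\pm=(\pm z)\vee0$, $\one$ for the all-ones vector, and $\|\cdot\|$ for the maximum norm.

\subsection{Threshold Based Scheduling}

A \emph{policy} chooses $v[t]$, possibly at random, from the whole history up to and including $a[t]$ and $h[t]$. A \emph{threshold policy} is given by a vector $\theta\in[0,\infty)^M$ with $\theta_1=0$ and at most one non-integer entry. When $(x[t],h[t])=(x,m)$, it transmits with probability
\[
\min\{1,(x-\theta_m)^+\}.
\]
It therefore randomizes at no more than one pair $(x,m)$.

For $H\subseteq\mathcal M$, let $s(H)$ be the number of $m<M$ for which exactly one of $m$ and $m+1$ lies in $H$. For $z\in\mathbb R^M$, define the \emph{crossing number}
\[
N(z)=\max_{\ell>0}\ s(\{m:z_m>\ell\}).
\]
Thus $N(\theta)$ is the largest number of channel thresholds that the policy uses at any queue length, for either outcome of its randomized decision. If $z_1\le0$, then $N(z)\le1$ exactly when $z^+$ is nondecreasing. We call $\theta$ a \emph{double threshold policy} if $N(\theta)\le1$. Such a policy has the form found in \cite{LCL}, with $i_m^*=\lceil\theta_m\rceil$.

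\section{Problem Formulation}\label{sec:problem}

\subsection{Optimization Problem}

The average delay and average power of a policy are
\[
\bar D=\frac1\alpha\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E\,q[t],\qquad
\bar P=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E\big[P_{h[t]}v[t]\big].
\]
A policy is \emph{optimal} for the budget $p_{\max}$ if it minimizes $\bar D$ among all policies with $\bar P\le p_{\max}$. By conservation of packets, finite delay requires power at least
\begin{equation}\label{eq:pmin}
P_{\min}=\min\Big\{\sum_my_mP_m:\ 0\le y_m\le\eta_m,\ \sum_my_m=\alpha\Big\}.
\end{equation}
We call a budget \emph{admissible} if $p_{\max}>P_{\min}$. In that case, some policy has $\bar P<p_{\max}$ and $\bar D<\infty$. Indeed, choose $0\le y_m\le\eta_m$ with $\sum y_m>\alpha$ and $\sum y_mP_m<p_{\max}$, and offer service in state $m$ with probability $y_m/\eta_m$. The mean queue is then finite by the standard quadratic drift bound over long frames \cite{Neely}.

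\subsection{Markov Chain Model}

Under a stationary policy, $(x[t],h[t])$ is a Markov chain. Call such a policy \emph{regular} if it transmits surely whenever $x\ge1$ and $m=1$, and also whenever $x$ exceeds some integer $x_0$. Threshold policies are regular, with $x_0=\lceil\max_m\theta_m\rceil$.

\begin{lem}\label{lem:chain}
Under a regular policy, the chain reaches $(0,1)$ almost surely from every state and has a unique stationary law $\pi$. The averages defining $\bar P$ and $\bar D$ converge to their finite stationary values, and $\E\,x[t]^2=o(t)$. For fixed $x_0$, $\bar P$ is continuous in the transmission probabilities. If $\Pr\{a=1\}>0$ and $P_M>P_1$, then $\pi(1,m)>0$ for all $m$, and $\bar P>P_{\min}$.
\end{lem}

\begin{proof}
Let $Z[t]=(Z[t-1]+a[t]-1)^+$ with $Z[0]=q[0]$. Induction gives $q[t]\le x_0+Z[t]$. Since $\alpha<1$, $Z$ returns to zero infinitely often. After each return, a run of arrival-free slots with $x_0+1$ visits to channel state $1$ leads to $(0,1)$. Such a run has probability bounded away from zero, so $(0,1)$ is reached almost surely.

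Started from zero, $Z[t]$ increases stochastically to its stationary law, whose mean is $\E[a(a-1)]/(2(1-\alpha))$ by the Pollaczek--Khinchine formula. This gives tightness and uniform integrability, and hence the claims about $\pi$ and the averages. Moreover,
\[
\E Z[t]^2-\E Z[t-1]^2=\E(a-1)^2-2(1-\alpha)\E Z[t-1]-\Pr\{Z[t-1]+a[t]=0\}.
\]
The last probability tends to $1-\alpha$, so the right side tends to zero. Thus $\E\,x[t]^2=o(t)$.

The tightness is uniform for fixed $x_0$. When the transmission probabilities converge, every limit point of the stationary laws is stationary for the limiting policy. Uniqueness then gives continuity of $\bar P$.

Finally, let $\Pr\{a=1\}>0$. From $(0,1)$, arrival-free slots followed by a single arrival can lead to any $(1,m)$. During a long run of single arrivals, the queue never falls and grows whenever the source holds, so a transmission in state $M$ can occur. The stationary transmission frequencies $y_m$ are therefore feasible in \eqref{eq:pmin} with $y_M>0$. Also $y_1<\eta_1$, since $\pi(0,1)>0$. Such a vector is not a minimizer if $P_M>P_1$.
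\end{proof}

With Bernoulli arrivals, $Z[t]\equiv0$. A threshold policy then keeps $q[t]\le\lceil\max_m\theta_m\rceil$ and needs only a finite buffer.

\section{Analysis of Delay Optimal Scheduling}\label{sec:analysis}

\subsection{Marginal Cost Formulation}

We charge a price $\beta>0$ per stored packet per slot, and put $\kappa=\beta/(1-\alpha)$. The entry $w_q(m)$ below is the cost of keeping a $q$th packet in channel state $m$. Let $\tau_q$ be the time for a random walk with steps $a-1$ to go from $q$ to $0$. By Wald's identity, $\E\tau_q=q/(1-\alpha)$.

\begin{lem}\label{lem:w}
There is a unique nondecreasing sequence of vectors $w_0,w_1,\ldots\in\mathbb R^M$ with $w_0=P_1\one$ such that
\begin{gather}
w_q=\beta\one+T\,\E u_{q+a}\quad(q\ge1),\qquad\text{where } u_x=w_{x-1}\vee(P\wedge w_x),\label{eq:w}\\
P_1+\kappa q\le w_q(m)\le P_M+\kappa q .\label{eq:bounds}
\end{gather}
For $q\ge1$, each $w_q(m)$ is continuous and strictly increasing in $\beta$.
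\end{lem}

\begin{proof}
Iterate \eqref{eq:w}, starting from $w^0_q\equiv P_1\one$ and keeping $w_0^n=P_1\one$. The iteration is order preserving, so the iterates $w^n$ are nondecreasing in $n$, $q$ and $\beta$. They satisfy $w^n_q(m)\le P_1+n\beta$. They also satisfy the upper bound in \eqref{eq:bounds}, because $u_x\le w_{x-1}\vee P$ and $\beta+\kappa(q+\alpha-1)=\kappa q$. Their limit $w$ solves \eqref{eq:w}. Since $u_x\ge w_{x-1}$, the nonnegative numbers $\omega_q=\min_mw_q(m)-P_1$ obey $\omega_q\ge\beta+\E\omega_{q+a-1}$ for $q\ge1$. Hence $\omega_q\ge\beta\E\tau_q=\kappa q$.

Let $w'$ be another solution. Then $Y_q=|w_q-w_q'|$ is bounded and $Y_0=0$. For each $(x,m)$ with $x\ge1$, there is $v\in\{0,1\}$ such that $|u_x(m)-u'_x(m)|\le Y_{x-v}(m)$. We may take $v=1$ when both $w_x(m)$ and $w'_x(m)$ are at least $P_m$. By \eqref{eq:bounds}, this holds if $m=1$ or $x$ is large. These choices define a regular policy under which $Y_{q[t]}(h[t])$ is a bounded submartingale. Stopping it when the queue empties gives $Y=0$.

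If $\beta_n\to\beta$, every pointwise limit point of the corresponding solutions satisfies \eqref{eq:w} and \eqref{eq:bounds}, by dominated convergence. Uniqueness gives continuity. The term $\beta\one$ in \eqref{eq:w} makes the increase in $\beta$ strict.
\end{proof}

Put $d_q=w_q-P$, so that $d_0\le0$. Since $d_{x-1}\le d_x$, we have $u_x-P=d_{x-1}^+-d_x^-$. Equation \eqref{eq:w} becomes
\begin{equation}\label{eq:d}
d_q=\beta\one-r+Te_q,\qquad e_q=\E\big[d_{q+a-1}^+-d_{q+a}^-\big]\qquad(q\ge1).
\end{equation}
For $q\ge1$, define the \emph{holding sets}
\[
H_q(\beta)=\{m:d_q(m)<0\},\qquad \bar H_q(\beta)=\{m:d_q(m)\le0\}.
\]
They shrink as $q$ grows, never contain state $1$, and are empty for $\kappa q>P_M-P_1$. Only finitely many entries therefore matter near a given price. By Lemma \ref{lem:w}, for $\beta'$ close enough to $\beta$ and all $q\ge1$,
\begin{equation}\label{eq:sides}
H_q(\beta')=\bar H_q(\beta')=\begin{cases}H_q(\beta),&\beta'>\beta,\\ \bar H_q(\beta),&\beta'<\beta.\end{cases}
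\end{equation}
Define the \emph{excess cost} $\Delta$ of a decision at $(x,m)$, $x\ge1$, as $d_x^-(m)$ for transmitting and $d_x^+(m)$ for holding. Set $\Delta=0$ when $x=0$.

\begin{lem}\label{lem:verify}
There is a number $J(\beta)$ such that every policy satisfies $\bar P+\alpha\beta\bar D\ge J(\beta)$, and every regular policy satisfies $\bar P+\alpha\beta\bar D=J(\beta)+\E_\pi\Delta$.
\end{lem}

\begin{proof}
Let $z$ be either $w$ or one of the iterates $w^n$, and form $u_x$ from $z$ as in \eqref{eq:w}. Put $J_z=\eta\,\E\sum_{i=1}^au_i$, which is finite because $\E a^2<\infty$. By irreducibility, the Poisson equation $b+J_z\one=Tb+T\,\E\sum_{i=1}^au_i$ has a solution $b$. Define
\[
W_q=b+\sum_{i=1}^qz_i,\qquad U_x=b+\sum_{i=1}^xu_i .
\]
Summing $u_i=z_{i-1}+(P\wedge z_i)-(P\wedge z_{i-1})$ gives $U_x=W_x\wedge(W_{x-1}+P)$ for $x\ge1$. Hence
\[
\Delta_z[t]:=P_{h[t]}v[t]+W_{q[t]}(h[t])-U_{x[t]}(h[t])\ge0,
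\]
and $\Delta_w$ is the excess cost.

The vector $\beta q\one+T\,\E U_{q+a}-W_q$ equals $J_z\one$ at $q=0$. Its increment from $q-1$ to $q$ is $\beta\one+T\,\E u_{q+a}-z_q$. This is nonnegative for $z=w^n$ and zero for $z=w$. Writing $U[t]=U_{x[t]}(h[t])$, we obtain, for any policy,
\[
\E\big[P_{h[t]}v[t]+\beta q[t]\big]\ge J_z+\E\Delta_z[t]+\E U[t]-\E U[t+1],
\]
with equality for $z=w$. Now average over $t$.

For $z=w^n$, $U_x$ grows linearly in $x$. If $\bar D<\infty$, then $\E U[t+1]/t\to0$ along a subsequence, and so $\bar P+\alpha\beta\bar D\ge J_{w^n}$. By monotone convergence, $J_{w^n}\to J_w=:J(\beta)$. For $z=w$ and a regular policy, $U_x=O(1+x^2)$ and the excess cost is bounded. The equality follows from Lemma \ref{lem:chain}.
\end{proof}

The next lemma reduces the constrained problem to counting the boundaries of the holding sets.

\begin{lem}\label{lem:transfer}
(a) Suppose that $s(H_q(\beta))\le n$ for all $q\ge1$ and all $\beta$ outside a countable set. Then every admissible budget has an optimal threshold policy with $N(\theta)\le n$.

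(b) Suppose that $\Pr\{a=1\}>0$ and $H_1(\beta)\ne\emptyset$. Then there is an admissible budget at which every optimal threshold policy has $N(\theta)\ge s(H_1(\beta))$.
\end{lem}

\begin{proof}
Let $f_\beta$ be the threshold policy that holds at $(x,m)$, $x\ge1$, exactly when $m\in H_x(\beta)$. Its excess cost is zero. Denote its power by $p(\beta)$.

(a) By \eqref{eq:sides}, the bound $n$ holds for both $H_q(\beta)$ and $\bar H_q(\beta)$ at every $\beta$. For large $\beta$, $f_\beta$ is the policy $\theta=0$, which minimizes the queue on every sample path. If it meets the budget, we are done. Otherwise, let $\beta^*=\inf\{\beta:p(\beta)>p_{\max}\}$. Comparison with a policy that has $\bar P<p_{\max}$ and $\bar D<\infty$ gives $p(\beta)\le J(\beta)<p_{\max}$ for small $\beta$. Hence $\beta^*>0$. By \eqref{eq:sides}, the holding sets $H_q(\beta^*)$ give power above $p_{\max}$, while the sets $\bar H_q(\beta^*)$ give power at most $p_{\max}$.

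We pass from the first family to the second by adding one state at a time, first for $q=1$, then for $q=2$, and so on. The sets stay nested in $q$. To keep $s\le n$, let $H\subsetneq\bar H$ be the current set and its target. If some state of $\bar H\setminus H$ is adjacent to $H$, adding it does not increase $s$. Otherwise $s(\bar H)=s(H)+s(\bar H\setminus H)$, and we add the largest state $m$ of $\bar H\setminus H$. This increases $s$ by one if $m=M$ and by two if $m<M$. Since $1\notin\bar H$, the increase is at most $s(\bar H\setminus H)$ in both cases.

Carry out each addition by raising $\theta_m$ continuously from $q-1$ to $q$. This gives a path of threshold policies with $N(\theta)\le n$ and zero excess cost at $\beta^*$. By Lemma \ref{lem:chain}, one of them has power exactly $p_{\max}$. By Lemma \ref{lem:verify}, every policy within the budget has $\alpha\beta^*\bar D\ge J(\beta^*)-p_{\max}$, and this one attains equality.

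(b) By \eqref{eq:sides}, we may raise $\beta$ slightly so that $H_1$ is unchanged and $d_1$ has no zero entry. Since $H_1\ne\emptyset$, we have $P_M>P_1$, and the budget $p(\beta)$ is admissible by Lemma \ref{lem:chain}. An optimal threshold policy has no more power and no more delay than $f_\beta$. Lemma \ref{lem:verify} gives $\E_\pi\Delta=0$ for it. Every $(1,m)$ has positive stationary probability, so $\theta_m\ge1$ on $H_1$ and $\theta_m=0$ elsewhere.
\end{proof}

Taking $n=M-1$ in (a) shows that an optimal threshold policy exists for every admissible budget.

\subsection{Structure of the Optimal Solution}

We now state the main result. On a birth--death channel, the optimal thresholds need not oscillate more than the saving vector does.

\begin{thm}\label{thm:main}
Let the arrivals be Bernoulli.

(a) On a birth--death channel, for every $\alpha\in(0,1)$ and every admissible budget, there is an optimal threshold policy with
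\[
N(\theta)\le N(r).
\]

(b) Let $T=(1-\sigma)S+\sigma\one\nu$, where $S$ is a tridiagonal stochastic matrix, $\nu$ is a probability row vector and $0\le\sigma\le1$. Then the same holds with the bound $N(r-r_{\min}\one)$, where $r_{\min}=\min_mr_m$.

(c) Let $T$ be any irreducible channel. For every $\alpha$ close enough to $1$, and then for every small enough $\varepsilon$, there is an admissible budget at which every optimal threshold policy for $T_\varepsilon$ has $N(\theta)\ge N(r)$.
\end{thm}

\begin{proof}
For Bernoulli arrivals,
\begin{equation}\label{eq:e}
e_q=(1-\alpha)(d_{q-1}^+-d_q^-)+\alpha(d_q^+-d_{q+1}^-).
\end{equation}
Since $d_{q-1}\le d_q\le d_{q+1}$, it follows that
\begin{equation}\label{eq:sandwich}
-d_q^-\le e_q\le d_q^+ .
\end{equation}
These bounds involve only one queue length.

We prove (a) and (b) together, taking $\sigma=0$ in (a). Equation \eqref{eq:d} reads
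\[
d_q=\ell_q\one-r+(1-\sigma)Se_q,\qquad \ell_q=\beta+\sigma\nu e_q .
\]
The number $\ell_q$ and the entries of $d_q$ are strictly increasing in $\beta$. After excluding countably many prices, we may therefore assume that $d_q(m)\ne0$ and $r_m\ne\ell_q$ for all $q\ge1$ and all $m$. Fix $q$, and divide $\mathcal M$ into the maximal intervals on which $d_q$ has constant sign.

Consider a negative interval, and let $m$ minimize $d_q$ on it. Every state $j$ with $|j-m|\le1$ either belongs to the interval or has $d_q(j)\ge0$. In both cases, the lower bound in \eqref{eq:sandwich} gives $e_q(j)\ge d_q(m)$. As $S$ is tridiagonal,
\begin{equation}\label{eq:maxp}
d_q(m)\ge\ell_q-r_m+(1-\sigma)d_q(m).
\end{equation}
Thus $r_m-\ell_q\ge-\sigma d_q(m)\ge0$, and so $r_m>\ell_q$.

On a positive interval, let $m$ maximize $d_q$. The upper bound in \eqref{eq:sandwich} gives $e_q(j)\le d_q(m)$ for $|j-m|\le1$. Inequality \eqref{eq:maxp} is reversed, and so $r_m<\ell_q$.

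We have selected one state in each interval, and the values of $r$ at these states lie alternately above and below $\ell_q$. Hence
\[
s(H_q(\beta))\le s(\{m:r_m>\ell_q\}).
\]
The right side is at most $N(r-r_{\min}\one)$. If $\sigma=0$, then $\ell_q=\beta>0$ and it is at most $N(r)$. Lemma \ref{lem:transfer}(a) now gives (a) and (b).

For (c), we may assume $N(r)\ge1$. Choose a level $\ell>0$ that attains $N(r)$ and differs from every $r_m$. Put $c=\ell\one-r$, $C=\|c\|$ and $c_0=\min_m|c_m|>0$. For the channel $T_\varepsilon$ and the price $\beta=\varepsilon\ell$, equation \eqref{eq:d} is
\[
d_q=\varepsilon c+(1-\varepsilon)e_q+\varepsilon Te_q .
\]
We will show that $d_1$ has the same signs as $c$.

Since $d_0\le0$, \eqref{eq:e} gives $e_1\le\alpha d_1^+$. Hence $\|d_1^+\|\le\varepsilon C+\alpha\|d_1^+\|$. Equation \eqref{eq:e} also gives
\[
\|d_q^-\|\le\varepsilon C+(1-\alpha)\|d_q^-\|+\alpha\|d_{q+1}^-\|,
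\]
that is, $\|d_q^-\|\le\varepsilon C/\alpha+\|d_{q+1}^-\|$. By \eqref{eq:bounds}, at most $P_M/\kappa=(1-\alpha)P_M/(\varepsilon\ell)$ values of $q\ge1$ have $d_q^-\ne0$. Therefore
\[
\|d_1^-\|\le\frac{C(1-\alpha)P_M}{\alpha\ell},\qquad \|d_1^+\|\le\frac{\varepsilon C}{1-\alpha}.
\]
Take $\alpha$ so close to $1$ that the first bound is less than $c_0$. Then take $\varepsilon$ so small that the second is also less than $c_0$.

If $d_1(m)\ge0$, then \eqref{eq:sandwich} yields
\[
d_1(m)\le\varepsilon c_m+(1-\varepsilon)d_1(m)+\varepsilon\|d_1^+\|.
\]
Thus $c_m\ge-\|d_1^+\|>-c_0$, which forces $c_m>0$. If $d_1(m)<0$, the lower bound in \eqref{eq:sandwich} likewise yields $c_m\le\|d_1^-\|<c_0$, which forces $c_m<0$. Hence $H_1(\beta)=\{m:r_m>\ell\}$, and Lemma \ref{lem:transfer}(b) completes the proof.
\end{proof}

Changing the speed preserves the birth--death property, and $N(\varepsilon r)=N(r)$. Parts (a) and (c) therefore give an exact count.

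\begin{cor}\label{cor:exact}
Consider Bernoulli arrivals on a birth--death channel. The least $n$ such that an optimal threshold policy with $N(\theta)\le n$ exists at every speed, arrival rate and admissible budget is $N(r)$. In particular, a double threshold policy is optimal in all these cases if and only if $r_1^+\le\cdots\le r_M^+$.
\end{cor}

\emph{Remark}: I.i.d. fading is the case $\sigma=1$ of Theorem \ref{thm:main}(b). There $r_m=P_m-\eta P$ is nondecreasing, so the bound is at most $1$. This recovers the double threshold structure of \cite[Theorem 2]{LCL}, with optimality among all causal policies.

\subsection{Batch Arrivals}

The upper bound in \eqref{eq:sandwich} uses $a\le1$. We now determine for which values of $N(r)$ Theorem \ref{thm:main}(a) survives without it. We assume that
\begin{equation}\label{eq:mono}
T_{m,m+1}+T_{m+1,m}\le1\qquad(1\le m<M),
\end{equation}
which holds for any channel run at speed at most $1/2$. For a birth--death channel, with out-of-range terms omitted,
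\[
\nabla(Tz)_m=T_{m,m-1}\nabla z_{m-1}+(1-T_{m,m+1}-T_{m+1,m})\nabla z_m+T_{m+1,m+2}\nabla z_{m+1}.
\]
Thus \eqref{eq:mono} says that $T$ is stochastically monotone: it maps nondecreasing vectors to nondecreasing vectors.

\begin{thm}\label{thm:batch}
Let $T$ be a birth--death channel satisfying \eqref{eq:mono}.

(a) If $N(r)\le1$, then a double threshold policy is optimal for every i.i.d. arrival law with mean in $(0,1)$ and finite variance, at every admissible budget.

(b) If $M\ge3$, there are strictly increasing powers with $N(r)=2$, a bounded i.i.d. arrival law and an admissible budget for which every optimal threshold policy has $N(\theta)=M-1$.
\end{thm}

\begin{proof}
(a) Let $k$ be the last state with $r_k\le0$. Then $r_m\le0$ for $m\le k$, and $0<r_{k+1}\le\cdots\le r_M$. The bound $e_q\ge-d_q^-$ holds for every arrival law. Hence \eqref{eq:maxp} remains valid with $\sigma=0$, and every maximal interval of $H_q$ contains a state with $r_m\ge\beta$. Such a state satisfies $m>k$. If $k=M$, the holding sets are empty. Otherwise, we will show that $d_q$ is nonincreasing on $\{k,\ldots,M\}$. Every maximal interval of $H_q$ then extends to $M$, so $s(H_q)\le1$ and Lemma \ref{lem:transfer}(a) applies.

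By \eqref{eq:flux}, $\Psi_0\le\cdots\le\Psi_k$. Choose an auxiliary vector $\hat P$ with $L_m\nabla\hat P_m=\Psi_{m\vee k}$ for $1\le m<M$. Then $\hat P-P$ is nondecreasing, and it is constant on $\{k,\ldots,M\}$. Applying \eqref{eq:flux} to $\hat P$ shows that $\hat r=\hat P-T\hat P$ satisfies
\[
\hat r_1\le0,\qquad \hat r_m=0\quad(1<m\le k),\qquad \hat r_m=r_m\quad(m>k).
\]
Thus $\hat r$ is nondecreasing.

Let $\mathcal C$ be the set of vectors $z$ for which $\hat P-z$ is nondecreasing. It contains $P$ and the constant vectors. It is closed under $\vee$, $\wedge$, averages, limits and the addition of constants. It is also closed under $T$, because $\hat P-Tz=\hat r+T(\hat P-z)$. All the iterates $w_q^n$ therefore lie in $\mathcal C$, and so does $w_q$. Hence $d_q=(\hat P-P)-(\hat P-w_q)$ is nonincreasing on $\{k,\ldots,M\}$.

(b) Let $\Pr\{a=1\}=\Pr\{a=M\}=\delta$ and $\Pr\{a=0\}=1-2\delta$, with $\delta>0$ small. Define
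\[
\Phi=\sum_{n\ge0}\Pr\{\tau_1>n\}\,T^n,\qquad G=T+\sum_{n=1}^MT^n .
\]
The first step of the walk shows that $\Pr\{\tau_1>1\}\ge2\delta$, and that $\Pr\{\tau_1>n\}\ge\delta$ for $2\le n\le M$. These lower bounds sum to $\alpha=(M+1)\delta$, while $\sum_{n\ge1}\Pr\{\tau_1>n\}=\alpha/(1-\alpha)$. Hence $\Phi=I+\delta G+O(\delta^2)$.

Set $z_m=1$ for even $m$ and $z_m=1-\delta^2$ for odd $m\ge3$. Choose $z_1<0$ so that $\eta z=0$. Then $z=\one-\chi/\eta_1+O(\delta^2)$, where $\chi$ is the indicator vector of state $1$. Put $r=\Phi^{-1}z$. Since $\eta\Phi$ is a positive multiple of $\eta$, we have $\eta r=0$. For $m\ge2$,
\[
r_m=1-(M+1)\delta+\frac{\delta}{\eta_1}(G\chi)_m+O(\delta^2).
\]
Each $T^n\chi$ is nonincreasing by \eqref{eq:mono}, and $T^{m-1}\chi$ is positive at $m$ and zero at $m+1$. So $G\chi$ is strictly decreasing on $\{2,\ldots,M\}$. For small $\delta$, it follows that $r_1<0<r_M<\cdots<r_2$, and $N(r)=2$. By \eqref{eq:flux}, $r$ is the saving vector of the strictly increasing powers defined by $P_1=1$ and $L_m\nabla P_m=\sum_{j>m}\eta_jr_j$.

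Consider any price at which $d_1\ge0$. Then $u_1=P$ and $u_x=w_{x-1}$ for $x\ge2$, so \eqref{eq:w} is linear. Since $w_q-\kappa q\one$ is bounded, iterating the equation up to $\tau_1$ gives $w_1=\kappa\one+\E[T^{\tau_1}]P$. As $\Phi(I-T)=I-\E[T^{\tau_1}]$,
\[
d_1=\kappa\one-\Phi r=\kappa\one-z .
\]
All large prices have $d_1\ge0$. Let $\beta_0$ be the infimum of the prices that do. The formula shows that $\beta_0\ge1-\alpha>0$. By continuity, $d_1\ge0$ at $\beta_0$, and some entry vanishes there. Hence $\bar H_1(\beta_0)$ is the set of maximizers of $z$, namely the even states. By \eqref{eq:sides}, this set equals $H_1(\beta)$ for $\beta$ slightly below $\beta_0$. It has $s=M-1$, and Lemma \ref{lem:transfer}(b) applies.
\end{proof}

\emph{Remark}: With $\hat P=P$, the invariance of $\mathcal C$ is the mean-reversion argument of storage theory \cite{Sec,YX}, which requires $r$ itself to be nondecreasing. The auxiliary vector and the maximum principle remove every restriction on the order of the negative entries of $r$.

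\section{Examples}\label{sec:examples}

We first evaluate $N(r)$ for the level-crossing model of \cite{WM}, with power control in equal dB steps. Let $g$ be the density of the fading envelope, and fix $\gamma>1$. State $m$ is the interval $[R_m,R_{m-1})$, where $R_0=\infty$, $R_M=0$ and
\[
R_m=R_1\gamma^{-(m-1)/2}\quad(1\le m<M),\qquad P_m=P_1\gamma^{m-1}\quad(1\le m\le M).
\]
Thus $P_m$ inverts the weakest gain of state $m<M$, and the deepest state uses the next power level. The probability of the $m$th interval is $\eta_m$. In the standard Rayleigh, Nakagami and Rician models, the crossing rate is proportional to the envelope density. We therefore take $L_m=\lambda g(R_m)$, with $\lambda>0$ small enough to define a transition matrix. Reducing $\lambda$ reduces the speed.

Let $A=I_1/I_0$ be the ratio of modified Bessel functions, and define
\[
K^*=\inf\Big\{\frac{\xi^2}{2(\xi A(\xi)-1)}:\ \xi>0,\ \xi A(\xi)>1\Big\}.
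\]
Numerically, $K^*\approx3.13$, or about $5$ dB.

\begin{cor}\label{cor:fading}
In this model, $N(r)=1$ for Nakagami fading with any parameter $\mu\ge1/2$, which includes Rayleigh fading. For Rician fading with factor $K$, we always have $N(r)\le3$, and $N(r)=1$ if $K\le K^*$. If $K>K^*$, then $N(r)=3$ whenever the partition is fine enough and covers a wide enough range.
\end{cor}

\begin{proof}
Put $\psi(R)=g(R)/R^2$ and $\rho=\psi'/g$. After rescaling the powers, $\Psi_m=\psi(R_m)$ for $0\le m<M$. By \eqref{eq:flux}, $r_m$ is the conditional mean of $\rho$ on the $m$th interval for $m<M$. Also $r_M>0$, and the same formula holds for $r_M$ if $\psi(0+)=0$.

For Nakagami fading, scale the envelope so that $g(R)\propto R^{2\mu-1}e^{-R^2/2}$. Then $\rho(R)=(2\mu-3-R^2)/R^3$. If $\mu\le3/2$, only $r_M$ is positive. If $\mu>3/2$, then $\psi(0+)=0$, and for each $\ell>0$ the set $\{\rho>\ell\}$ is an interval starting at $0$. Hence $r_m>\ell$ implies $r_j>\ell$ for all $j>m$. In both cases $N(r)=1$.

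For Rician fading, take $g(R)\propto Re^{-R^2/2}I_0(\sqrt{2K}R)$. Then
\[
R^2\rho(R)=\sqrt{2K}\,A(\sqrt{2K}R)-R-\frac1R .
\]
We use the known concavity of $A$ \cite{Wat}. To verify it, differentiate the identity $\xi A'+A=\xi(1-A^2)$ twice, which gives
\[
(\xi^3I_0^2A'')'=-\xi^2I_0^2\big(4AA'+2\xi (A')^2\big)\le0 .
\]
Here $A'\ge0$ because $\log I_0$ is convex. Integration from $0$ gives $A''\le0$.

It follows that $R^2(\rho(R)-\ell)$ is concave for every $\ell>0$, so $\{\rho>\ell\}$ is an interval. The states $m<M$ with $r_m>\ell$ therefore form an interval as well. State $M$ adds at most one boundary, so $N(r)\le3$.

For $K>0$ and $\xi=\sqrt{2K}R$, we have $R^3\rho(R)=\xi A(\xi)-1-\xi^2/(2K)$. If $K\le K^*$, then $\rho\le0$, and only $r_M$ is positive. If $K>K^*$, then $\rho$ is positive on some interval and negative near $0$. A fine and wide partition then has states $1<j<k<M$ with $r_j>0>r_k$. Together with $r_1\le0<r_M$, this gives three crossings of a small positive level.
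\end{proof}

By Corollary \ref{cor:exact}, these values are the exact worst-case numbers of channel thresholds for Bernoulli arrivals. When $N(r)=1$ and \eqref{eq:mono} holds, Theorem \ref{thm:batch}(a) covers batch arrivals too. Our last example shows that the additional thresholds can matter a great deal.

\begin{thm}\label{thm:loss}
Fix Bernoulli arrivals and $P=(1,3,4)$. For every $\Lambda$, there are a three-state birth--death channel and an admissible budget at which the optimal delay is positive, and every double threshold policy within the budget has at least $\Lambda$ times that delay.
\end{thm}

\begin{proof}
Take $L_1=L_2=L$ and run the channel at speed $\varepsilon\le1/2$. Multiply $v[t]=q[t-1]+a[t]-q[t]$ by $P_{h[t]}$ and take stationary means. For every threshold policy, this gives
\begin{equation}\label{eq:saving}
\alpha\,\eta P-\bar P=\varepsilon\,\E_\pi[q\,r_h].
\end{equation}

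Under a double threshold policy, generate the decisions from independent uniform variables. For fixed arrivals and uniforms, $q[t]$ is a nondecreasing function of $(h[1],\ldots,h[t])$. The channel is reversible and stochastically monotone, so its past is stochastically nondecreasing in $h[t]$. Hence $\E_\pi[q\mid h=m]$ is nonnegative and nondecreasing in $m$. Writing it as a nonnegative combination of indicators of the sets $\{m\ge k\}$ and using \eqref{eq:flux}, we get
\[
\E_\pi[q\,r_h]\le\alpha\bar D\,\max_k\E[r_h\mid h\ge k]\le\alpha\bar D\,\frac{2L}{\eta_3}.
\]

Now consider $\theta=(0,n,0)$ for any fixed integer $n\ge1$, and call its delay $\bar D_0$. Its queue never exceeds $n$. During a long stay in one channel state, the queue settles at $n$ in state $2$ and at $0$ in the other states. As $\varepsilon\to0$, we therefore have $\alpha\bar D_0\to n\eta_2$ and $\E_\pi[q\,r_h]\to n\eta_2r_2=nL$.

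Take the power of this policy as the budget. It is admissible by Lemma \ref{lem:chain}. For small $\varepsilon$ it is below $\alpha\,\eta P$, so \eqref{eq:saving} shows that the optimal delay is positive. That delay is at most $\bar D_0$. By \eqref{eq:saving} again, every double threshold policy within the budget has
\[
\bar D\ge(1-o(1))\frac{\eta_3}{2\eta_2}\,\bar D_0 .
\]
Choose $\eta_3/\eta_2>2\Lambda$, with $L$ small enough to define $T$, and then choose $\varepsilon$ small.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have extended the double threshold theorem for fixed-rate scheduling to channels with memory. For Bernoulli arrivals on a birth--death channel, the worst-case number of channel thresholds is the crossing number of $P-TP$, which can be read off without solving the scheduling problem. On stochastically monotone birth--death channels, the one-crossing case extends to i.i.d. batch arrivals, while two crossings already allow the largest possible number of thresholds. We have not determined the exact count for channels that jump between non-adjacent states, nor extended the closed-form stationary probabilities of \cite{LCL}.

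\end{document}
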